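# SURE SCREENING OF SPARSE BINARY DATA UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical categorical data produce very many binary features, few of which are active in any one observation. Fast screening methods for such data assume that relevance is visible in marginal correlations and is inherited along the hierarchy. We show that both assumptions can be dropped. Suppose that the data are i.i.d., each observation has at most $k$ active features, and a binary response depends on at most $s$ features, where $s,k\ge2$ are known. The feature distribution and the regression function are otherwise arbitrary. We give an algorithm that returns at most $6\min(s,k)\binom{s+2k-2}{s}$ features, whatever the sample size $n$ and dimension $p$. For fixed $k$, its cost is nearly linear in $n$ and polynomial in $s$, and with high probability the relevant features that it misses account for a squared prediction error of $O(s^k\log n/n)$. No sure screening rule, however expensive, can improve this output size by more than a factor of order $\min(s,k)^2$. The minimax screening size is therefore of order $s^{2k-2}$ for fixed $k$, and of order $k^s$ for fixed $s$. A second algorithm attains the latter order in polynomial time.

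*Keywords and phrases:* sure screening, hierarchical data, rare features, minimax model size.

## 1. Introduction.

Business records are often coded as long vectors of dummy variables. The number $p$ of variables can be enormous, while the number $k$ that equal one in a single record is small. The applications that motivate Fan et al. (2023) all have this form:

1. *Retail.* A transaction activates one department, one category and one product. Thus $k$ is the depth of the catalog, however many products it lists.
2. *Fundraising.* A donor activates one region at each geographic resolution. A second classification, such as occupation, adds its own depth to $k$.
3. *Social media.* A user activates the pages that he or she has visited, together with their topics. Here $k$ is larger, but still far below $p$.

The purpose of screening is to find a short list that contains the features on which the response depends. Fan et al. (2023) do this without a regression model. Their dynamic distance correlation (DDC) algorithm descends the hierarchy and abandons a branch when its marginal correlation with the response is small.

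The guarantee for DDC requires relevant features to be marginally correlated with the response. It also requires an *extinction property*, under which weak correlation passes from a category to its descendants. These conditions can fail when two subcategories have opposite effects, or when features act through an interaction. Finally, every feature must have variance much larger than $n^{-1/2}$. The variances sum to at most $k$, so this forces $p\ll k\sqrt n$.

This paper shows that sparsity of the observations can replace all three conditions, and determines how long the list must then be. Suppose that at most $s$ features are relevant, and put

$$M=\binom{s+2k-2}{s}.\tag{1}$$

Our first result is an algorithm that returns at most $6\min(s,k)M$ features. For fixed $k$, it runs in time $n\log n\cdot\mathrm{poly}(s)$. With high probability, it retains every feature whose removal from the true model raises the mean squared error by more than $C_ks^k\log n/n$. The features may be nested, rare or nearly collinear, and their effects may cancel or interact in any way. Neither the size nor the signal threshold involves $p$.

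Our second result is that any rule with a uniform sure screening guarantee needs at least $M/(288\min(s,k))$ features, once $p$ is large enough. This holds at every sample size and with unlimited computation. For fixed $k$, the two bounds identify the minimax size as $s^{2k-2}$, up to constants.

The first algorithm is exponential in $k$. For data with large $k$ and bounded $s$, we give a second algorithm that attains the optimal size $O(k^s)$ in polynomial time, with a signal threshold of order $\log p/n$.

The contribution is theoretical. Our constants are large, and we report no numerical study. Unlike DDC, both algorithms read every nonzero entry of the data.

## 2. Literature Review.

Sure independence screening originates with Fan and Lv (2008). Li, Zhong and Zhu (2012) gave a model-free version based on distance correlation, under a marginal signal condition. Several methods can recover marginally invisible features, including forward regression (Wang, 2009), graphlet screening (Jin, Zhang and Zhang, 2014), random subspace ensembles (Tian and Feng, 2023) and screening through correlated proxies (Sanyal and Prempeh, 2026). Their guarantees use eigenvalue conditions, or conditions on how a hidden feature is revealed by others. Kelner et al. (2023) handle a few approximate linear dependencies, and Chandrasekaran, Meka and Stavropoulos (2025) handle arbitrary designs when the support is random. Both of these papers concern linear models.

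With no model, our problem is that of finding the variables of a noisy *junta*. For dense features, the best known algorithms take time $p^{\Omega(s)}$ even under the uniform distribution (Valiant, 2015). Beretta, Harms and Koch (2025) determine the sample complexity of distribution-free feature selection, which is attained by examining all subsets. Learning from examples with few active attributes goes back to Blum (1992). For such data, keeping the $m$ most frequent features loses at most $sk/m$ in squared error. To reach an error near $1/n$ in this way, however, the list must grow almost linearly with $n$. Our list does not grow with $n$.

The closest results are combinatorial and assume noiseless data. Almuallim and Dietterich (1994) treat feature selection as the problem of meeting every set on which two differently labeled examples disagree. Damaschke and Molokov (2009) bound the union of all small minimal hitting sets. Applied directly to these disagreement sets, their bound gives $O_k(s^{2k})$ features. Damaschke (2013) studies the analogous enumeration problem for linear systems with sparse rows. In our setting, two observations with different responses prove nothing, and no feature vector need occur twice. To our knowledge, both the guarantee for noisy data and the sharp exponent $2k-2$ are new.

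We borrow four tools. Our random feature subsets follow the random separation method of Cai, Chan and Chan (2006). Lemma A.1 is a counting version of the robust sunflower argument (Rossman, 2014; Alweiss et al., 2021). Proposition 4.1 is the linear-algebraic construction of representative families (Lovász, 1977; Frankl, 1982; Fomin et al., 2016). The building block of our size lower bound is a set system of the type studied by Tuza (1985). We prove the versions that we need.

## 3. Data and Model.

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y\in\{0,1\}$. A binary feature vector is identified with its set of active features, so $X\subseteq\{1,\dots,p\}$. For a set $S$ of features, we call $X\cap S$ the *trace* of $X$ on $S$, and write

$$\mu(X)=\mathbb P(Y=1\mid X),\qquad \mu_S(X)=\mathbb P(Y=1\mid X\cap S).$$

The integers $s,k\ge2$ and the tolerance $\varepsilon\ge0$ below are given.

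**ASSUMPTION 3.1 (sparse observations).** $|X|\le k$ almost surely.

**ASSUMPTION 3.2 (sparse model).** There is a set $\mathcal A$ with $|\mathcal A|\le s$ and $\mathbb E(\mu-\mu_{\mathcal A})^2\le\varepsilon$.

The usual screening problem has $\varepsilon=0$. Several sets may satisfy Assumption 3.2, and our guarantees hold for any fixed one of them.

The *importance* of $j\in\mathcal A$ and the *loss* of a list $S$ are

$$I_j=\mathbb E\big(\mu_{\mathcal A}-\mu_{\mathcal A\setminus\{j\}}\big)^2,\qquad L(S)=\mathbb E\big(\mu_{\mathcal A}-\mu_{\mathcal A\cap S}\big)^2 .$$

The first is the standard leave-one-out measure of predictive value (see Williamson et al., 2021). The second is the joint importance of all the relevant features that $S$ omits. If $S$ is computed from the data, it is held fixed in this expectation. Since conditional expectation is a projection,

$$L(S)=\min_g\mathbb E\big(\mu_{\mathcal A}(X)-g(X\cap\mathcal A\cap S)\big)^2 .\tag{2}$$

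In particular, $L(S)\ge I_j$ for every $j\in\mathcal A\setminus S$. A bound on the loss therefore implies sure screening of all features whose importance exceeds that bound.

For $P\subseteq\mathcal A$, let $\pi_P=\mathbb P(X\cap\mathcal A=P)$ and $f(P)=\mathbb P(Y=1\mid X\cap\mathcal A=P)$. We set $f(P)=0$ if $\pi_P=0$.

## 4. Methodology.

Section 4.1 constructs the statistic that replaces marginal correlation. Section 4.2 states the main algorithm, and Section 4.3 illustrates it. Section 4.4 gives the algorithm for large $k$.

### 4.1. *Pattern Intervals.*

A *pattern* is a subset, possibly empty, of some observed $X_i$. There are at most $2^kn$ patterns. For each pattern $K$, we construct a confidence interval for $f(K\cap\mathcal A)$ without knowing $\mathcal A$.

Fix $\delta\in(0,1)$. Let $B$ be the smallest odd integer with $B\ge8\log(4n/\delta)$, and put

$$q=\frac1{8s},\qquad \lambda=\log\frac{2^{k+4}nB}{\delta},\qquad \tau=3\lambda+4n\varepsilon .$$

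Draw sets $T_1,\dots,T_B$ independently of the data, placing each feature in each set independently with probability $q$. Define

$$R_b(K)=\{i:K\subseteq X_i\subseteq K\cup T_b\}.$$

Most of the sets $T_b$ miss $\mathcal A$. When $T_b$ does so, every observation in $R_b(K)$ has trace $K\cap\mathcal A$ on $\mathcal A$. Let $\bar Y_b(K)$ be the average response over $R_b(K)$, and form the interval

$$\bar Y_b(K)\pm\sqrt{\tau/|R_b(K)|}.\tag{3}$$

If $R_b(K)$ is empty, use $[0,1]$ instead. Let $\ell(K)$ be the median of the $B$ lower endpoints, and $u(K)$ the median of the $B$ upper endpoints.

Many of the intervals $[\ell(K),u(K)]$ are uninformative. We will show, however, that each sufficiently frequent trace on $\mathcal A$ is represented by some pattern with a short interval.

### 4.2. *Conflict Screening (CS) Algorithm.*

If two patterns have disjoint valid intervals, then some feature on which they differ belongs to $\mathcal A$. There may be very many such constraints, and we compress them by linear algebra.

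Associate with each set $E$ of features the polynomial

$$Q_E(c_0,\dots,c_{s-2})=\prod_{j\in E}\Big(j^{s-1}+\sum_{r=0}^{s-2}c_rj^r\Big),\qquad Q_\emptyset=1 .$$

To *reduce* an ordered list $E_1,E_2,\dots$, scan it once and retain $E_i$ exactly when $Q_{E_i}$ is outside the linear span of the polynomials retained so far.

**PROPOSITION 4.1.** *Suppose that every set in the list has at most $d$ elements.*

(i) *At most $\binom{s-1+d}{d}$ sets are retained.*

(ii) *If $|S|\le s-1$ and $S\cap E_i=\emptyset$, then $S\cap E_h=\emptyset$ for some retained $E_h$ with $h\le i$.*

The algorithm is as follows.

**Step 1 (estimation).** Compute $\ell(K)$ and $u(K)$ for every pattern $K$.

**Step 2 (local reduction).** For each pattern $C$, order the patterns $K\supseteq C$ by increasing $u(K)$ and reduce the list of sets $K\setminus C$. Let $\mathcal L_C$ be the collection of patterns whose sets are retained. Repeat with the order of decreasing $\ell(K)$ to obtain $\mathcal U_C$.

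**Step 3 (conflicts).** For every $C\neq\emptyset$, and every $K\in\mathcal L_C$ and $K'\in\mathcal U_C$ with $u(K)<\ell(K')$, form the *conflict set* $(K\cup K')\setminus C$.

**Step 4 (global reduction).** Reduce the list of all conflict sets, taken in any order.

**Step 5 (selection).** Return the union $\widehat{\mathcal A}$ of the retained conflict sets and the patterns in $\mathcal L_\emptyset\cup\mathcal U_\emptyset$.

Because $C$ is nonempty in Step 3, a conflict set has at most $2k-2$ elements. Treating $C=\emptyset$ separately is what yields the sharp exponent.

### 4.3. *Descriptive Example.*

Let feature 1 be a category with subcategories 2 and 3. Each observation also has an irrelevant zip code $z$, drawn independently from so many equally likely values that repeats are rare. The observation is $\{z\}$, $\{1,2,z\}$ or $\{1,3,z\}$ with probabilities $1/2$, $1/4$ and $1/4$. The corresponding response probabilities are $1/2$, $3/4$ and $1/4$. Feature 1 is uncorrelated with $Y$, so a search that prunes uncorrelated categories never reaches features 2 and 3.

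A typical $T_b$ contains a fraction $q$ of the zip codes and none of the features 1, 2, 3. The patterns $\emptyset$, $\{1,2\}$ and $\{1,3\}$ then collect about $qn/2$, $qn/4$ and $qn/4$ observations. For large $n$, their intervals are disjoint. The last two patterns share $C=\{1\}$, and show that $\mathcal A$ must meet $\{2,3\}$. The pattern $\{1\}$ usually collects no observations and receives the interval $[0,1]$.

Any two of the features 1, 2, 3 determine $\mu$. A list that is valid for every choice of $\mathcal A$ must therefore contain all three. Ambiguity of this kind is the source of our lower bound.

### 4.4. *Dynamic Segment Screening (DSS).*

For large $k$, we use a top-down search that builds its own hierarchy from the data. Put $\eta=1/(2^{s+6}s)$ and $\Gamma=k/\eta^2$. Given a feature set $S$, let $e_i$ be $Y_i$ minus the average response among the observations that have the same trace on $S$.

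A *segment over $S$* is a nonempty set $R$ of observations constructed in two stages. First choose $P_0\subseteq S$ and a set $P_1$ disjoint from $S$, and take all observations with $X_i\cap S=P_0$ and $X_i\supseteq P_1$. Then repeat the following zero or more times: choose a feature outside $S\cup P_1$ that is active in more than a fraction $\eta$ of the remaining observations, and delete the observations in which it is active.

The *label* of the segment consists of $P_1$ and the features chosen in the second stage. Its *order* is the size of its label, and its *score* is $|\sum_{i\in R}e_i|/\sqrt{|R|}$. Different constructions count as different segments.

**Step 1 (initialization).** Visit $S=\emptyset$.

**Step 2 (expansion).** For each visited $S$ and each $1\le t\le s-|S|$, take the $\Gamma^t$ segments of order $t$ with the highest scores, or all of them if there are fewer. Visit the union of $S$ with each of their labels.

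**Step 3 (selection).** Return the union of all visited sets.

## 5. Theoretical Analysis.

We begin with the main guarantee. Recall $M$ from (1), and note that $\lambda=O(k+\log(n/\delta))$. Proofs are in the Appendix.

**THEOREM 5.1.** *Under Assumptions 3.1 and 3.2, the CS algorithm has the following properties.*

(i) *It always returns at most $6\min(s,k)M$ features.*

(ii) *With probability at least $1-\delta$,*

$$L(\widehat{\mathcal A})\le260\,(264ks)^k\Big(\frac\lambda n+\varepsilon\Big).\tag{4}$$

*On this event, $\widehat{\mathcal A}$ contains every $j\in\mathcal A$ whose importance exceeds the right-hand side of (4).*

(iii) *It uses $O\big(3^kM^3\,n\log(2n/\delta)\big)$ arithmetic operations and comparisons.*

For fixed $k$ and $\varepsilon=0$, sure screening thus holds whenever $\min_{j\in\mathcal A}I_j\gg s^k\log n/n$. The sparsity $s$ may grow as a power of $n$, and $p$ is unrestricted.

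We next show that the list cannot be much shorter. To exclude any ambiguity in the definition of relevance, we consider distributions under which $X$ takes every value of size at most $k$, and no other value, with positive probability. There is then a unique smallest set that determines $\mu$, namely

$$\mathcal A=\{j:\mu(x)\ne\mu(x\setminus\{j\})\text{ for some }x\}.$$

Let $\mathcal P(p,s,k,\gamma)$ consist of the distributions of this kind with $|\mathcal A|\le s$ and $I_j\ge\gamma$ for all $j\in\mathcal A$.

**THEOREM 5.2.** *For all $s,k\ge2$, there are $\gamma>0$ and $p_0$, depending only on $s$ and $k$, such that the following holds for every $p\ge p_0$ and every $n$. Suppose that a possibly randomized rule returns at most $m$ features, and that $\mathbb P(\mathcal A\subseteq\widehat{\mathcal A})\ge2/3$ throughout $\mathcal P(p,s,k,\gamma)$. Then*

$$m\ge\frac{M}{288\min(s,k)} .$$

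Define the *minimax screening size* $m^*(s,k)$ as the least $m$ with the following property. For every $p$ and $\gamma>0$, some sequence of rules returning at most $m$ features has $\mathbb P(\mathcal A\subseteq\widehat{\mathcal A})\to1$ as $n\to\infty$, uniformly over $\mathcal P(p,s,k,\gamma)$. Theorem 5.1 with $\delta=1/n$ and Theorem 5.2 immediately give the following.

**COROLLARY 5.3.** *For all $s,k\ge2$,*

$$\frac1{288\min(s,k)}\binom{s+2k-2}{s}\le m^*(s,k)\le6\min(s,k)\binom{s+2k-2}{s}.$$

*In particular, $m^*\asymp s^{2k-2}$ for fixed $k$, and $m^*\asymp k^s$ for fixed $s$.*

**REMARK.** Exponential dependence on $k$ already occurs in a single hierarchy. Take $k$ layers, with $b$ features at the top and $b$ children for every feature above the bottom layer. Let an observation be either empty, with $Y=0$, or a path from top to bottom, with $Y=1$. Any leaf, together with the siblings of all the features on its path, forms a set of $(b-1)k+1$ features that determines $Y$. No member of this set can be dropped. All $b^k$ leaves are thus possible relevant features.

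For fixed $s$ and large $k$, CS has the optimal size, but its cost and loss bounds are exponential in $k$. DSS removes this dependence.

**THEOREM 5.4.** *Suppose that Assumptions 3.1 and 3.2 hold with $\varepsilon=0$. There is a constant $C_s$, depending only on $s$, such that DSS returns at most $C_sk^s$ features in at most $C_snk^s\log(2np)$ operations. With probability at least $1-\delta$, its output satisfies*

$$L(\widehat{\mathcal A})\le\frac{2^{s+4}}n\log\frac{4(2p+1)^s}{\delta}.$$

Finally, the rate $1/n$ in (4) cannot be improved, and the power of $s$ must grow linearly with $k$.

**PROPOSITION 5.5.** *Let $2\le k\le s$ and $p\ge2s$. Put $D=\binom{s-1}{k-1}$ and $n=\big\lfloor\binom pk/(2\sqrt D)\big\rfloor$. For any rule returning at most $p/16$ features, there are a distribution and a set $\mathcal A$ satisfying Assumptions 3.1 and 3.2 with $\varepsilon=0$ for which*

$$\mathbb E\,L(\widehat{\mathcal A})\ge\frac{s\sqrt D}{100\,kn}.$$

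For fixed $k$, this bound has order $s^{(k+1)/2}/n$. We have not closed the gap between it and the upper bound $s^k\log n/n$.

## 6. Conclusion.

When each observation activates a bounded number of features, model-free sure screening is possible in time nearly linear in $n$ and polynomial in $s$. It needs no marginal signal, no extinction property and no restriction on dependence among the features. The price of this generality is a list of order $s^{2k-2}$, which no procedure can avoid.

Two questions remain. One is the optimal power of $s$ in the loss, which may depend on whether computation is restricted. The other is whether a single algorithm can have size, loss and cost bounds polynomial in $M$ when $s$ and $k$ grow together.

## APPENDIX A: TECHNICAL PROOFS

### A.1. Proof of Proposition 4.1.

The polynomials of degree at most $d$ in $s-1$ variables form a space of dimension $\binom{s-1+d}{d}$. The retained polynomials are linearly independent, which proves (i).

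For (ii), define $c=(c_0,\dots,c_{s-2})$ by

$$z^{s-1}+\sum_{r=0}^{s-2}c_rz^r=z^{s-1-|S|}\prod_{a\in S}(z-a).$$

Features are positive integers, so $Q_E(c)\ne0$ exactly when $E\cap S=\emptyset$. The polynomial $Q_{E_i}$ is a linear combination of the retained $Q_{E_h}$ with $h\le i$. If it is nonzero at $c$, then so is one of them. □

### A.2. Proof of Theorem 5.1.

Write $\kappa=264ks$, so that $q\kappa=33k$. The first lemma supplies patterns with large subsamples.

**LEMMA A.1.** *Let $x_1,\dots,x_N$, with $N\ge1$, be sets of size at most $d\le k$, not necessarily distinct. Let $T$ contain each element independently with probability $q$. There is a set $J$, contained in some $x_i$, such that*

$$\mathbb P\Big(\#\{i:J\subseteq x_i\subseteq J\cup T\}\ge\tfrac12N\kappa^{-d}\Big)\ge\tfrac78 .$$

*Proof.* We may assume that all the sets have size $d$. Otherwise, pad them with dummy elements, which are also sampled into $T$. Deleting the dummies afterwards preserves both inclusions.

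Let $N(J)$ count the sets that contain $J$, and choose $J$ to maximize $N(J)\kappa^{|J|}$. Then

$$N(J)\ge N\kappa^{-|J|}>0,\qquad N(J\cup H)\le\kappa^{-|H|}N(J)\quad\text{whenever }H\cap J=\emptyset .$$

Let $Z$ be the count in the statement, and put $r=d-|J|$. Since $q\ge1/\kappa$, we have $\mathbb EZ=N(J)q^r\ge N\kappa^{-d}$. With $i,i'$ ranging over the sets that contain $J$,

$$\begin{aligned}
\mathbb EZ^2&=q^{2r}\sum_{i,i'}q^{-|(x_i\cap x_{i'})\setminus J|}\\
&\le q^{2r}\sum_i\sum_{H\subseteq x_i\setminus J}q^{-|H|}N(J\cup H)\le(\mathbb EZ)^2\Big(1+\frac1{q\kappa}\Big)^r .
\end{aligned}$$

Hence $\operatorname{var}(Z)\le(e^{1/33}-1)(\mathbb EZ)^2\le(\mathbb EZ)^2/32$. Chebyshev's inequality gives $\mathbb P(Z<\mathbb EZ/2)\le1/8$. □

The second lemma is deterministic. It says that the retained relevant features account for every disagreement between intervals.

**LEMMA A.2.** *Suppose that $f(K\cap\mathcal A)\in[\ell(K),u(K)]$ for every pattern $K$. Then any two patterns with the same trace on $S=\mathcal A\cap\widehat{\mathcal A}$ have intersecting intervals.*

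*Proof.* This is immediate if $S=\mathcal A$, so assume that $|S|\le s-1$. Suppose that $K\cap S=K'\cap S$ and $u(K)<\ell(K')$. The set $C=K\cap K'$ is a pattern, and $S$ misses both $K\setminus C$ and $K'\setminus C$. By Proposition 4.1(ii), there are $K_1\in\mathcal L_C$ and $K_2\in\mathcal U_C$ such that

$$S\cap\big((K_1\cup K_2)\setminus C\big)=\emptyset,\qquad u(K_1)\le u(K)<\ell(K')\le\ell(K_2).$$

If $C=\emptyset$, then $K_1,K_2\subseteq\widehat{\mathcal A}$. Since they miss $S$, they also miss $\mathcal A$. Their disjoint intervals then both contain $f(\emptyset)$, a contradiction.

If $C\neq\emptyset$, then $(K_1\cup K_2)\setminus C$ is a conflict set that misses $S$. By Proposition 4.1(ii), some retained conflict set $E$ also misses $S$. Since $E\subseteq\widehat{\mathcal A}$, it misses $\mathcal A$. The two patterns that generated $E$ agree outside $E$, so they have the same trace on $\mathcal A$. Their intervals are disjoint, which is again a contradiction. □

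*Proof of (i).* Put $d=2k-2\ge k$. Step 5 combines three reduced lists, all of whose sets have size at most $d$. By Proposition 4.1(i),

$$|\widehat{\mathcal A}|\le3d\binom{s-1+d}{d}=\frac{3sd}{s+d}\,M\le6\min(s,k)M .$$

*Proof of (ii).* Call a trace $P\subseteq\mathcal A$ *frequent* if $n\pi_P\ge8\lambda$. There are at most $n$ frequent traces. Call a draw $b$ *clean* if $T_b\cap\mathcal A=\emptyset$, which has probability at least $7/8$. We use four events.

(a) For every nonempty $R_b(K)$, the average of $Y_i-\mu(X_i)$ over $R_b(K)$ is at most $\sqrt{\lambda/(2|R_b(K)|)}$ in absolute value. Conditionally on the $X_i$ and the $T_b$, Hoeffding's inequality bounds the failure probability by $2\cdot2^knBe^{-\lambda}=\delta/8$.

(b) $\sum_iW_i\le2n\varepsilon+\lambda$, where $W_i=(\mu(X_i)-\mu_{\mathcal A}(X_i))^2$. Since $W_i\in[0,1]$, we have $\mathbb Ee^{W_i}\le1+2\varepsilon\le e^{2\varepsilon}$. The failure probability is therefore at most $e^{-\lambda}$.

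(c) Every frequent trace $P$ is observed at least $n\pi_P/2$ times. By the Chernoff bound, the failure probability is at most $ne^{-\lambda}$.

To define the last event, condition on the $X_i$ and suppose that (c) holds. For each frequent $P$, apply Lemma A.1 with $d=k-|P|$ to the sets $X_i\setminus P$ for which $X_i\cap\mathcal A=P$. Let $J$ be the resulting set, and put $K_P=P\cup J$. This is a pattern with $K_P\cap\mathcal A=P$. With probability at least $3/4$, a given draw is clean and satisfies

$$|R_b(K_P)|\ge\tfrac14n\pi_P\,\kappa^{-(k-|P|)} .\tag{5}$$

(d) More than half of the draws are clean. Moreover, for each frequent $P$, more than half are clean and satisfy (5). By Hoeffding's inequality, the conditional failure probability is at most $(n+1)e^{-B/8}\le\delta/2$.

The four failure probabilities sum to less than $\delta$. Assume from now on that all four events hold.

Let $b$ be clean and $R_b(K)$ nonempty. Then $\mu_{\mathcal A}(X_i)=f(K\cap\mathcal A)$ for all $i\in R_b(K)$. By (a), (b) and the Cauchy–Schwarz inequality,

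$$|\bar Y_b(K)-f(K\cap\mathcal A)|\le\frac{\sqrt{\lambda/2}+\sqrt{2n\varepsilon+\lambda}}{\sqrt{|R_b(K)|}}\le\sqrt{\frac{\tau}{|R_b(K)|}} .$$

Thus every clean draw gives an interval containing $f(K\cap\mathcal A)$, including when $R_b(K)$ is empty. By (d), so does the median interval. The hypothesis of Lemma A.2 is therefore satisfied.

Let $P$ be frequent. For a clean draw satisfying (5), both endpoints of the interval (3) for $K_P$ are within

$$w_P=\sqrt{\frac{16\,\tau\,\kappa^{k-|P|}}{n\pi_P}}$$

of $f(P)$. By (d), the same holds for $\ell(K_P)$ and $u(K_P)$.

Now put $S=\mathcal A\cap\widehat{\mathcal A}$. If $P,P'$ are frequent and $P\cap S=P'\cap S$, then $K_P$ and $K_{P'}$ have the same trace on $S$. Lemma A.2 gives

$$|f(P)-f(P')|\le w_P+w_{P'} .\tag{6}$$

For each $U\subseteq S$, choose a frequent $P'$ with $P'\cap S=U$ that has the smallest $w_{P'}$, and set $g(U)=f(P')$. If there is no such $P'$, set $g(U)=0$. For frequent $P$, inequality (6) gives

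$$\pi_P\big(f(P)-g(P\cap S)\big)^2\le4\pi_Pw_P^2=\frac{64\,\tau\,\kappa^{k-|P|}}n .$$

For any other $P$ with $|P|\le k$, the left-hand side is at most $\pi_P<8\lambda/n$, so the same final bound holds. Traces with $|P|>k$ have probability zero. Summing and using (2),

$$L(\widehat{\mathcal A})\le\frac{64\tau\kappa^k}{n}\sum_{P\subseteq\mathcal A}\kappa^{-|P|}\le\frac{64\tau\kappa^k}n\Big(1+\frac1\kappa\Big)^s\le\frac{65\tau\kappa^k}n .$$

Since $\tau\le4(\lambda+n\varepsilon)$, this proves (4).

*Proof of (iii).* The sets $T_b$ need only be drawn on features that occur in the data. Step 1 processes at most $2^knB$ triples $(i,K,b)$ with $K\subseteq X_i$. Step 2 sorts and processes at most $3^kn$ pairs $C\subseteq K$. Since $|\mathcal U_C|\le M$, Step 3 creates at most $3^knM$ conflict sets.

Every polynomial lies in a space of dimension at most $M$, and $M\ge1+s(2k-2)\ge sk$. Expanding one polynomial and testing it against the current basis by Gaussian elimination therefore takes $O(M^2)$ operations. These counts give the stated bound. The elimination can be done exactly, on rationals of bit length polynomial in $M$ and $\log p$. □

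### A.3. Proof of Theorem 5.2.

We construct one distribution that has many different sparse explanations, and then perturb it.

*A set system.* Fix integers $0\le a<d$ and $0\le b<t$, and a set $W$ of size $a+b$. For each $a$-subset $w\subseteq W$, create $t-b$ disjoint blocks, each consisting of $d-a$ new elements. We call the new elements *private*. The *edges* are the unions of $w$ with one of its blocks, so each edge has size $d$. The number of private elements is

$$\binom{a+b}{a}(d-a)(t-b).\tag{7}$$

Let $v$ be a private element belonging to $w$. Let $H_v$ consist of $W\setminus w$ and one element from each block of $w$, including $v$. Then $|H_v|=t$, and $H_v$ meets every edge. It meets the edge containing $v$ only in $v$.

Take $b=t-1$ and $a=d-h$, where $h=\lceil d/(2t)\rceil$. Then $v$ is the only private element of $H_v$. We have $h\ge\max\{1,d/(2t)\}\ge(d+t)/(3t)$, and

$$\frac{\binom{d-h+t-1}{t-1}}{\binom{d+t-2}{t-1}}=\prod_{i=1}^{t-1}\Big(1-\frac{h-1}{d-1+i}\Big)\ge1-\frac{(t-1)(h-1)}d\ge\frac12 .$$

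For this choice, (7) is therefore at least $\frac16\binom{d+t-1}{t}$. Expression (7) is symmetric under exchanging $(a,d)$ with $(b,t)$, so another choice gives at least $\frac16\binom{d+t-1}{d}$. By Pascal's identity, the better of the two gives at least $\frac1{12}\binom{d+t}{t}$.

*Two levels.* Put $t_1=\lfloor s/2\rfloor$ and $t_2=s-t_1$. Build an outer system with $(d,t)=(k,t_1)$, using the first choice above. For each of its private elements $u$, build an inner system on new elements with $(d,t)=(k-1,t_2)$, using the better choice. The number $V$ of inner private elements satisfies

$$V\ge\frac1{72}\binom{t_1+k-1}{t_1}\binom{t_2+k-1}{t_2}.$$

The numbers $\binom{t+k-1}{t}\binom{s-t+k-1}{s-t}$, for $0\le t\le s$, sum to $\binom{s+2k-1}{s}$. They are symmetric and log-concave in $t$, so the largest occurs at $t_1$. Hence

$$V\ge\frac{\binom{s+2k-1}{s}}{72(s+1)}=\frac M{72}\cdot\frac{s+2k-1}{(s+1)(2k-1)}\ge\frac{M}{144\min(s,k)} .\tag{8}$$

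Let $p_0$ be the total number of elements used. We define two kinds of *rows*, each of size $k$. Every outer edge is a row with response 1. For every edge $E$ of the inner system of $u$, the set $\{u\}\cup E$ is a row with response 0. Let $\rho$ be the number of rows, and let $\mathbb P_0$ be the uniform distribution on these labeled rows.

Fix an inner private element $v$, belonging to the system of $u$. The set $H_u\cup H_v$ has size $s$, and the traces of the rows on it are as follows:

- A row with response 1 has a nonempty trace contained in $H_u$.
- A row $\{u'\}\cup E$ with $u'\ne u$ has an empty trace, since $u$ is the only private element of $H_u$.
- A row $\{u\}\cup E$ has a trace that meets $H_v$.

Thus $H_u\cup H_v$ determines the response on the rows. Let $\mathcal A_v$ be a minimal subset with this property. The outer edge containing $u$ has trace $\{u\}$ on $H_u\cup H_v$, while the row containing $v$ has trace $\{u,v\}$. Their responses differ, so $v\in\mathcal A_v$.

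*Perturbation.* Write the response on the rows as $f_v(x\cap\mathcal A_v)$, and set $f_v=0$ on the remaining traces. Define $\mathbb P_v$ as follows. With probability $1-1/(8n)$, draw $X$ uniformly from the rows. Otherwise, draw it uniformly from all sets of at most $k$ features. In both cases, put $Y=f_v(X\cap\mathcal A_v)$.

By minimality, for each $j\in\mathcal A_v$ there are two rows with opposite responses whose traces on $\mathcal A_v$ differ only in $j$. Each has probability at least $7/(8\rho)$. The relevant set of $\mathbb P_v$ is therefore $\mathcal A_v$, and $I_j\ge7/(16\rho)$ for all $j\in\mathcal A_v$. Hence $\mathbb P_v\in\mathcal P(p,s,k,\gamma)$ with $\gamma=1/(4\rho)$.

Samples of size $n$ from $\mathbb P_v$ and $\mathbb P_0$ can be coupled to agree with probability at least $7/8$. Consequently, $\mathbb P_0(v\in\widehat{\mathcal A})\ge2/3-1/8>1/2$ for every $v$. Summing over $v$ gives $m\ge V/2$, and (8) completes the proof. □

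### A.4. Proof of Theorem 5.4.

*Size and cost.* In any nonempty set of observations, at most $k/\eta$ features are active in more than a fraction $\eta$ of them. For fixed $S$, a given observation therefore belongs to at most

$$\sum_{a=0}^tk^a(k/\eta)^{t-a}\le2(k/\eta)^t\tag{9}$$

segments of order $t$. Here $a$ is the size of $P_1$.

A visited set of size $r$ is reached by increments $t_1+\dots+t_h=r$, with at most $\Gamma^{t_i}$ choices at increment $i$. There are thus at most $(2\Gamma)^r$ such sets, which gives the size bound.

Segments of order $t$ are obtained by listing $t$-subsets of the observations, and by counting active features within the segments of order $t-1$. By (9), expanding a visited set of size $r<s$ takes $O_s(nk^{s-r}\log(2np))$ operations, including sorting. Summing over the visited sets gives the cost bound.

*Loss.* Put $\lambda'=\log(4(2p+1)^s/\delta)$, $\nu=\sqrt{\lambda'/2}$ and $\xi_i=Y_i-\mu(X_i)$. Let $n_P$ count the observations with trace $P$ on $\mathcal A$. By the Hoeffding and Chernoff bounds, the following both hold with probability at least $1-\delta$:

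(a) $|\sum_{i\in R}\xi_i|\le\nu\sqrt{|R|}$ for each of the at most $(2p+1)^s$ sets $R$ obtained by fixing the values of at most $s$ features.

(b) $n_P\ge n\pi_P/2$ for every $P\subseteq\mathcal A$ with $n\pi_P\ge8\lambda'$.

Let $S$ be maximal among the visited subsets of $\mathcal A$. Let $g$ give the average response for each trace on $S$, with $g=0$ on unobserved traces. Then $e_i=r_i+\xi_i$, where $r_i=f(X_i\cap\mathcal A)-g(X_i\cap S)$. Define $h\ge0$ by

$$h^2=\max_{P\subseteq\mathcal A}n_P\big(f(P)-g(P\cap S)\big)^2,$$

and let $P$ attain the maximum. Note that $\|r\|^2\le2^sh^2$. We claim that $h\le4\nu$.

Suppose otherwise. Construct a segment with $P_0=P\cap S$ and $P_1=P\setminus S$. In the second stage, choose features of $\mathcal A\setminus(S\cup P)$ for as long as any is eligible. The resulting segment $R$ contains all the observations with trace $P$, and the other observations make up at most a fraction $s\eta$ of it. By the Cauchy–Schwarz inequality,

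$$\frac{|\sum_{i\in R}r_i|}{\sqrt{|R|}}\ge h\sqrt{1-s\eta}-\|r\|\sqrt{s\eta}\ge h\Big(\sqrt{1-s\eta}-\frac18\Big)\ge\frac{3h}4 .$$

By (a), its score exceeds $h/2$. Its order $t$ is positive, because segments of order zero have score zero. Its label lies in $\mathcal A\setminus S$, so $t\le s-|S|$.

By (a) and the Cauchy–Schwarz inequality, any segment $R'$ of order $t$ with score above $h/2$ has $\sum_{i\in R'}r_i^2>h^2/16$. By (9), the number of such segments is at most

$$\frac{2(k/\eta)^t\|r\|^2}{h^2/16}\le2^{s+5}(k/\eta)^t\le\Gamma^t .$$

The algorithm therefore selects $R$ and visits a subset of $\mathcal A$ that strictly contains $S$. This contradicts maximality and proves the claim.

We now have $h^2\le8\lambda'$. Hence $\pi_P(f(P)-g(P\cap S))^2\le16\lambda'/n$ for every $P\subseteq\mathcal A$. This follows from (b) when $n\pi_P\ge8\lambda'$, and from $f,g\in[0,1]$ otherwise. There are at most $2^s$ traces, and $S\subseteq\mathcal A\cap\widehat{\mathcal A}$, so (2) gives the result. □

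### A.5. Proof of Proposition 5.5.

Put $H=\binom pk$, and let $X$ be uniform on the $k$-subsets of the features. Choose $\mathcal A$ uniformly among the $s$-subsets. Let $\mu(x)$ be an independent fair bit for each $k$-subset $x\subseteq\mathcal A$, and put $\mu(x)=1/2$ for all other $x$. It suffices to bound the loss on average over this prior.

Let $j$ be a uniformly chosen member of $\mathcal A$. There are $D$ subsets of $\mathcal A$ of size $k$ that contain $j$. The probability that one of them is observed at least twice is at most $Dn^2/(2H^2)\le1/8$. Outside this event, the responses on these subsets are independent fair bits, just as if $\mu$ were $1/2$ on them. Under that modified model, given $\mathcal A\setminus\{j\}$, the feature $j$ is independent of the data and uniform on $p-s+1\ge p/2$ values. Hence $\mathbb P(j\in\widehat{\mathcal A})\le1/8+1/8$, and

$$\mathbb E|\mathcal A\setminus\widehat{\mathcal A}|\ge3s/4 .$$

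Put $S=\mathcal A\cap\widehat{\mathcal A}$. At least $|\mathcal A\setminus S|D/k$ of the $k$-subsets $x\subseteq\mathcal A$ are not contained in $S$. For each of them,

$$\mathbb P(X\subseteq\mathcal A\mid X\cap S=x\cap S)\le s/p\le1/2 .$$

Thus $|\mu_S(x)-1/2|\le1/4$, and so $(\mu(x)-\mu_S(x))^2\ge1/16$. It follows that $\mathbb EL(\widehat{\mathcal A})\ge3sD/(64kH)$.

Finally, $H\ge2\binom sk\ge2D$, so $n\ge H/(4\sqrt D)$. Substituting gives

$$\mathbb EL(\widehat{\mathcal A})\ge\frac{3s\sqrt D}{256kn}\ge\frac{s\sqrt D}{100kn}.\qquad\square$$
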